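# Depth Shrinks MetricEmbedding: Exact Representation by Deep Tropical Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

MetricEmbedding (Cao et al., 2025) fits a metric to a corrupted distance matrix using a stack of non-negative max-plus layers. We ask which metrics such a network can output at depth $L$, and give an exact answer for every $L$, with and without biases. The answer rests on a factorization theorem: a matrix is a max-plus product of $m$ non-negative matrices if and only if all its alternating walks with $2m-1$ entries have non-negative sum. It follows that each added layer strictly shrinks the model class, whatever the widths. Without biases, every output lies within the sharp factor $(2L+2)/(2L+1)$ of a star metric, and the best output can be computed in polynomial time. At any positive depth, even with biases, one tight triangle forces the whole output to be a star. On uniform random targets, the best attainable normalized error tends to $0.068$ at depth zero, to $0.155$ at depth one, and to $0.25$ as the depth grows.

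## 1. Introduction

Many algorithms for clustering and search require distances that satisfy the triangle inequality, and measured distances often violate it. The Metric Nearness Problem asks for the metric closest to such data (Brickell et al., 2008). Its cubic number of constraints makes it expensive to solve.

Cao et al. (2025) avoid these constraints through a parameterization. The max-plus Gram matrix of any non-negative matrix becomes a metric once its diagonal is erased. Their TA-metric representation theorem describes products of two non-negative factors. Their MetricEmbedding architecture then adds further non-negative layers, with the aim of capturing more complex structure.

However, a theorem about two factors does not describe this deep model. Max-plus layers compose into a single layer (see Fotopoulos & Maragos, 2025), so one might expect depth to make no difference. That argument gives only one inclusion, because the max-plus identity matrix has entries $-\infty$ and is not an allowed layer. This leaves a basic question: **which metrics can a network of depth $L$ output?**

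In this paper we answer it. Our contributions are as follows:

1. We characterize the products of any number of non-negative max-plus matrices, and derive a representation theorem for every depth, with or without biases (Theorems 1–3).

2. We show that the model classes decrease strictly, and we identify their limits. Without biases, one scale-free ratio determines the greatest depth at which a metric is representable, up to one layer. A network of positive depth never returns the nearest metric to a non-metric input unless that metric is a star (Theorems 4–6).

3. We reduce bias-free training with unrestricted widths to a convex program, and we compute the limiting optimal error at each depth on the benchmark of Cao et al. (Theorems 7–8).

## 2. Preliminary

**Tropical Products**

All matrices have finite real entries, and inequalities between them are entrywise. We write $(A\odot B)_{ij}=\max_k(A_{ik}+B_{kj})$. For a row vector $b$, we write $(A\oplus b)_{ij}=\max(A_{ij},b_j)$. A matrix has *rank one* if its entries are $x_i+y_j$. A *diagonal* matrix has the real number $0$ off its diagonal. The matrix $G^{\mathrm{off}}$ is $G$ with its diagonal set to zero.

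Metrics are defined on $[N]=\{1,\dots,N\}$ with $N\ge4$, and may have zero distances.

**Deep MetricEmbedding**

A network of depth $L\ge0$ has non-negative matrices $W_0,\dots,W_L$, where $W_0$ has $N$ rows, and non-negative biases $b_1,\dots,b_L$. It computes

$$A_0=W_0,\qquad A_s=(A_{s-1}\odot W_s)\oplus b_s,\qquad D=(A_L\odot A_L^T)^{\mathrm{off}}.$$

The output $D$ is a metric because $A_L\ge0$ (Cao et al., 2025, Theorem 6).

Let $\mathcal B_L$ be the set of outputs over all widths and parameters. Let $\mathcal C_L\subseteq\mathcal B_L$ be the set obtained with zero biases. Taking $A_1$ as a new input matrix shows that $\mathcal B_{L+1}\subseteq\mathcal B_L$ and $\mathcal C_{L+1}\subseteq\mathcal C_L$.

By distributivity, $A_L=O\oplus b$, where $O=W_0\odot\cdots\odot W_L$ and $b$ is a single non-negative vector. Append $b$ to $O$ as a row with index $0$. Call the result $\hat O$, and let $G=\hat O\odot\hat O^T$. Then

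$$D_{ij}=\max(G_{ij},G_{i0},G_{j0},G_{00})\qquad(i\ne j).\tag{1}$$

**Stars and Triangle Slack**

A *star* is a metric $Z_{ij}=u_i+u_j$ ($i\ne j$) with $u\ge0$. A *floored star* has $Z_{ij}=\max(u_i+u_j,\gamma)$ with $0\le\gamma\le4\min_iu_i$. For a metric $D$, define

$$\sigma(D)=\min_{i,j,k\text{ distinct}}(D_{ij}+D_{ik}-D_{jk}),$$

$$\delta(D)=\min\{t:\ \exists h\in\mathbb R^N,\ \ 0\le h_i+h_j-D_{ij}\le t\ \text{ for all }i\ne j\}.$$

Thus $\sigma$ is the least slack in a triangle inequality, and $\delta$ is twice the maximum-entry distance to the additive matrices $u_i+u_j$. A metric has $\delta=0$ exactly when it is a star.

## 3. Methods

### 3.1. Products of Non-negative Matrices

We prove the first theorem here. All remaining proofs are in **Appendix A**.

**Theorem 1:** Let $C\in\mathbb R^{N\times K}$ and $m\ge1$. Then $C$ is a product of $m$ non-negative matrices if and only if

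$$\sum_{s=1}^{m}C_{i_sj_s}\ \ge\ \sum_{s=1}^{m-1}C_{i_{s+1}j_s}\tag{2}$$

for all rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$, with repetitions allowed. In that case the first $m-1$ factors can be chosen to be diagonal $N\times N$ matrices.

**Proof:** *Necessity.* View the factors as edge weights in a graph with levels $0,\dots,m$, in which consecutive levels are completely joined. Then $C_{ij}$ is the weight of the heaviest path from $i$ to $j$.

Let $\alpha_i(s)$ be the greatest weight of a path from $i$ to level $s$. Let $\beta_j(s)$ be the greatest weight of a path from level $s$ to $j$. In particular $\alpha_i(0)=\beta_j(m)=0$. We have

$$\alpha_i(s-1)+\beta_j(s)\le C_{ij}\quad(1\le s\le m),\qquad C_{ij}\le\alpha_i(s)+\beta_j(s)\quad(1\le s<m).\tag{3}$$

For the first inequality, join the two optimal partial paths by an edge, whose weight is non-negative. For the second, cut an optimal path at level $s$. Therefore

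$$\sum_{s=1}^mC_{i_sj_s}\ge\sum_{s=1}^m\big(\alpha_{i_s}(s-1)+\beta_{j_s}(s)\big)=\sum_{s=1}^{m-1}\big(\alpha_{i_{s+1}}(s)+\beta_{j_s}(s)\big)\ge\sum_{s=1}^{m-1}C_{i_{s+1}j_s}.$$

*Sufficiency.* Put $\Delta_{pi}=\max_j(C_{pj}-C_{ij})$. Then $\Delta_{ii}=0$ and $\Delta_{pi}\le\Delta_{pq}+\Delta_{qi}$. Define vectors $a^0=0$ and $a^s=\Delta\odot a^{s-1}$, so that $a^s\ge a^{s-1}$.

Expanding the recursion shows that $a^{m-1}_p$ is the maximum of $\sum_{s<m}(C_{i_{s+1}j_s}-C_{i_sj_s})$ over sequences with $i_m=p$. Hence (2) says exactly that $a^{m-1}_p\le C_{pj}$ for all $p,j$. The following factors are therefore non-negative:

$$F_s=\operatorname{diag}(a^s-a^{s-1})\quad(1\le s<m),\qquad(F_m)_{pj}=C_{pj}-a_p^{m-1}.$$

The path that stays at index $i$ until its last step to $j$ has weight $C_{ij}$. It remains to show that no path is heavier.

We claim that a path from $i$ to index $p$ at level $s<m$ has weight at most $a_p^s-\Delta_{pi}$. This holds at $s=0$, and a step that stays at $p$ preserves it. A step from $q$ to $p\ne q$ has weight zero, and

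$$a_q^{s-1}-\Delta_{qi}\le a_p^s-\Delta_{pq}-\Delta_{qi}\le a_p^s-\Delta_{pi}.$$

This proves the claim. After the last step, the weight is at most $C_{pj}-\Delta_{pi}\le C_{ij}$. ∎

For $m=2$, condition (2) bounds each entry by its row minimum plus its column minimum. This is the condition in Theorem 8 of Cao et al., with the diagonal retained. For large $m$, it forces the matrix towards rank one.

**Theorem 2:** Let $C\ge0$ have smallest entry $\mu$.

- (a) If $C$ is a product of $m$ non-negative matrices, then $(1-1/m)C\le R\le C$ for some $R_{ij}=x_i+y_j$ with $x,y\ge0$.
- (b) If also $m\ge3$, then $R\le C\le R+\mu/(m-2)$ for some rank-one $R$.
- (c) Conversely, if $R\le C\le R+\mu/m$ for some rank-one $R$, then $C$ is a product of $m$ non-negative matrices.

These bounds do not depend on any dimension, and the error in (b) is controlled by the *smallest* entry of the product.

### 3.2. Deep TA-metric Representation Theorem

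A network output must factor symmetrically, and its diagonal is not observed. The next definition accounts for both facts.

Let $G$ be a symmetric matrix indexed by a finite set $V\supseteq[N]$. Put

$$h_p=G_{pp}/2,\qquad S_{pq}=h_p+h_q-G_{pq},$$

so that $S_{pp}=0$. Call $G$ *$L$-admissible* if $S\ge0$ and

$$h_{v_0}\ \ge\ S_{v_0v_1}-S_{v_1v_2}+S_{v_2v_3}-\cdots+S_{v_{2L}v_{2L+1}}\tag{4}$$

for every sequence $v_0,\dots,v_{2L+1}$ in $V$ with $v_0,v_2,\dots,v_{2L}\in[N]$. We call such sequences *walks*. Consecutive vertices of a walk may coincide.

**Theorem 3: Deep TA-metric Representation Theorem**

- (a) $D\in\mathcal C_L$ if and only if $D=G^{\mathrm{off}}$ for an $L$-admissible $G$ on $[N]$. In particular, $\mathcal C_L$ is a convex polyhedral cone.
- (b) For $L\ge1$, a matrix $D$ with zero diagonal lies in $\mathcal B_L$ if and only if (1) holds for an $L$-admissible $G$ on $\{0\}\cup[N]$.

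In both cases, hidden widths $N$ and output width $\binom{N+2}{2}$ suffice.

Without biases, the criterion almost reduces to a single number.

**Theorem 4:** For every metric $D$ and every $L\ge1$,

$$\sigma(D)\ge(2L+1)\,\delta(D)\quad\Longrightarrow\quad D\in\mathcal C_L\quad\Longrightarrow\quad\sigma(D)\ge(2L-1)\,\delta(D).$$

For each $L$, both constants are best possible among constants independent of $N$.

Consequently, if $D\in\mathcal C_0$ is not a star and $\kappa=\sigma(D)/\delta(D)$, then the largest $L$ with $D\in\mathcal C_L$ is either $\lfloor(\kappa-1)/2\rfloor$ or $\lfloor(\kappa+1)/2\rfloor$.

**Theorem 5:** Let $\rho_L=(2L+2)/(2L+1)$.

- (a) Each $D\in\mathcal C_L$ satisfies $Z\le D\le\rho_LZ$ for some star $Z$, and the factor $\rho_L$ is optimal. For $z\ge0$, every symmetric matrix with zero diagonal and other entries in $[z,\rho_Lz]$ lies in $\mathcal C_L$.
- (b) $\mathcal C_L\not\subseteq\mathcal B_{L+1}$. Hence $\mathcal C_{L+1}\subsetneq\mathcal C_L$ and $\mathcal B_{L+1}\subsetneq\mathcal B_L$ for all $L\ge0$.
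- (c) For $L\ge1$, each $D\in\mathcal B_L$ satisfies $Z\le D\le(1+1/L)Z$ for some floored star $Z$.
- (d) $\bigcap_L\mathcal C_L$ is the set of stars, and $\bigcap_L\mathcal B_L$ is the set of floored stars.

The first added layer already removes the metrics that solve the Metric Nearness Problem.

**Theorem 6:** Let $L\ge1$. If $D\in\mathcal B_L$ and $\sigma(D)=0$, then $D$ is a star.

In particular, let $T$ be a symmetric non-metric matrix with zero diagonal, and let $M$ be a nearest metric to $T$ in any norm. Then $M\in\mathcal B_L$ only if $M$ is a star. Moreover, every $X\in\mathcal C_L$ satisfies

$$\max_{i,j}|X_{ij}-M_{ij}|\ \ge\ \frac{2L-1}{4L+1}\,\delta(M).$$

The best additive fit $u_i+u_j$ to $M$ has error $\delta(M)/2$. So a bias-free network of positive depth improves on this $N$-parameter fit by a factor of at most $5/2$ in the maximum-entry norm.

### 3.3. Optimization Strategy: Convex Training

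There are $N^{2L+2}$ walks on $[N]$, but dynamic programming describes the same cone compactly.

**Theorem 7:** A symmetric matrix $X$ with zero diagonal lies in $\mathcal C_L$ if and only if there are vectors $h,p^0,\dots,p^L,q^0,\dots,q^L\in\mathbb R^N$ such that, for all $i,j$,

$$\begin{gathered}S_{ij}\ge0,\qquad q^0=0,\qquad p^L\le h,\\ p_i^s+q_j^s\ge S_{ij}\quad(0\le s\le L),\qquad p_i^{s-1}+q_j^s\le S_{ij}\quad(1\le s\le L).\end{gathered}$$

Here $S_{ii}=0$, and $S_{ij}=h_i+h_j-X_{ij}$ for $i\ne j$.

Hence, for a rational target $T$, a bias-free depth-$L$ network minimizing $\|X-T\|_F^2$ over all widths can be computed in time polynomial in $L$ and the input size.

### 3.4. Method Analysis

The mechanism is visible in (3). A path can switch to any neuron at the price of one layer's weight. As the depth grows, this price becomes a small part of the total, and the contributions of the two endpoints separate.

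Cao et al. observe lower errors for deeper networks in their Table 7. A shallower network with the same output width and suitable hidden widths reproduces every deeper output. The observed gain must therefore come from the optimizer or from the hidden widths.

The loss of expressivity can be repaired. The metric guarantee needs only $A_L\ge0$, which $b_L\ge0$ already ensures. The weights $W_1,\dots,W_L$ can thus be allowed to be negative. A layer with zero diagonal and all other entries equal to $-\max W_0$ leaves $W_0$ unchanged, so the modified network represents all of $\mathcal C_0$ at every depth.

## 4. Performance on the Random Benchmark

We evaluate the main benchmark of Cao et al. analytically. The target $T$ is symmetric with zero diagonal, and its entries above the diagonal are independent and uniform on $[0,1]$. Error is measured by $\mathrm{NMSE}(X)=\|X-T\|_F^2/\|T\|_F^2$.

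**Theorem 8:** With probability tending to one as $N\to\infty$, simultaneously for all $L\ge0$, the infimum of the NMSE over $\mathcal C_L$ and the infimum over $\mathcal B_L$ are both

$$\frac{1}{\big(1+\rho_L^{3/2}\big)^2}+O\!\left(\sqrt{\frac{\log N}{N}}\right).$$

*Table 1.* Limiting optimal error over all widths, weights and biases.

| Depth $L$ | 0 | 1 | 2 | 3 | $L\to\infty$ |
|---|---|---|---|---|---|
| NMSE | 0.068 | 0.155 | 0.187 | 0.203 | 0.250 |

One layer more than doubles the optimal error. The limit $1/4$ is the error of predicting $1/2$ for every pair.

Cao et al. report errors from $0.084$ to $0.136$ for $100\le N\le1000$, without stating the depth. Theorem 8 is asymptotic and makes no claim about those instances. It does show that such errors cannot persist for large $N$ at any positive depth.

## 5. Related work

The closest result is the two-factor representation theorem of Cao et al. (2025). Inequality (3) extends the path-splicing argument behind their triangle inequality, and uses their layered-graph picture. Fotopoulos and Maragos (2025) record the reduction of a deep max-plus network to one weight matrix and one bias. Our results identify which matrices arise in this reduction when the weights are non-negative.

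Long max-plus products are known to become exactly rank one under probabilistic hypotheses (Mairesse, 1997) or structural ones (Shue et al., 1998). Kennedy-Cochran-Patrick et al. (2019) bound the length needed in the structural setting. Theorem 2 has an approximate conclusion, but it covers every non-negative product and has a near-matching converse. Dong et al. (2021) prove a different rank collapse with depth for attention networks.

Cartwright and Chan (2012) characterize tropical Gram matrices with unrestricted real factors. In our notation their criterion is $S\ge0$, and we borrow their normalization of the diagonal. The minimal vectors in the proof of Theorem 3 are points of a tight span (Isbell, 1964; Dress, 1984), studied for non-metric distances by Hirai (2006). The matrix $\Delta$ is a standard residuation (Cuninghame-Green, 1979). At $L=0$, the box in Theorem 5(a) is the familiar cube of metrics with distances in $[z,2z]$; see Kozma et al. (2024).

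## 6. Conclusion

We determined the metrics that MetricEmbedding represents at each depth. Every added non-negative layer lengthens the alternating inequalities that the output must satisfy. The model class therefore shrinks strictly, towards stars without biases and towards floored stars with them. Allowing negative hidden weights removes this effect and keeps the metric guarantee. Our impossibility results hold at all widths, while our constructions use quadratic output width. We have not determined the complexity of optimal training with biases.

## A. Additional Proofs

### A.1. Proof of Theorem 2

(a) Set $x_i=\frac1m\sum_{s=1}^{m-1}\alpha_i(s)$ and $y_j=\frac1m\sum_{s=1}^{m-1}\beta_j(s)$. Summing the first family of inequalities in (3) gives $mR\le mC$. Summing the second gives $(m-1)C\le mR$.

(b) Write $C=F_1\odot P\odot F_m$, where $P$ is the product of the $m-2$ interior factors. By non-negativity, every entry of $P$ is at most every entry of $C$, so $P\le\mu$. Part (a) gives a rank-one $R'$ with $R'\le P\le R'+\mu/(m-2)$. Take $R=F_1\odot R'\odot F_m$, which has rank one.

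(c) The left side of (2) minus the right side is linear in the matrix. For $R$ it telescopes to $R_{i_1j_m}\ge\mu-\mu/m$. For $C-R$ it is at least $-(m-1)\mu/m$. The sum is non-negative, so Theorem 1 applies. ∎

### A.2. Proof of Theorem 3

Let $m=L+1$. We first prove the following claim.

*A symmetric matrix $G$ on $V$ is $L$-admissible if and only if $G=\hat O\odot\hat O^T$ for a real matrix $\hat O$ whose rows in $[N]$ form a product of $m$ non-negative matrices.*

Write each column of a candidate $\hat O$ as $h-y$, and let $Y\subset\mathbb R^V$ be the finite set of these vectors $y$. The equation $G=\hat O\odot\hat O^T$ is equivalent to

$$S_{pq}=\min_{y\in Y}(y_p+y_q)\qquad(p,q\in V).\tag{5}$$

By Theorem 1, the condition on the rows in $[N]$ is equivalent to

$$h_{i_1}\ge\sum_{s<m}\big(y^s_{i_s}-y^s_{i_{s+1}}\big)+y^m_{i_m}\qquad(i_s\in[N],\ y^s\in Y).\tag{6}$$

For the walk $i_1,q_1,\dots,i_m,q_m$, condition (4) reads

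$$h_{i_1}\ge\sum_{s<m}\big(S_{i_sq_s}-S_{q_si_{s+1}}\big)+S_{i_mq_m}\qquad(i_s\in[N],\ q_s\in V).\tag{7}$$

1. Suppose that $Y$ satisfies (5) and (6). Taking $p=q$ in (5) gives $\min_{y\in Y}y_p=0$, so $S\ge0$.

   Fix a walk. For $s<m$, choose $y^s$ attaining $S_{q_si_{s+1}}$ in (5). Then
   $$S_{i_sq_s}-S_{q_si_{s+1}}\le y^s_{i_s}-y^s_{i_{s+1}}.$$
   Choose $y^m$ with $y^m_{q_m}=0$, so that $S_{i_mq_m}\le y^m_{i_m}$. Now (6) implies (7).

2. Suppose that $G$ is $L$-admissible. Call $y$ *feasible* if $y_p+y_q\ge S_{pq}$ for all $p,q\in V$. The case $p=q$ gives $y\ge0$.

   For each unordered pair $i,j\in V$, including $i=j$, start with $y_i=y_j=S_{ij}/2$ and all other coordinates equal to $\max S$. This vector is feasible. Lower each coordinate in turn as far as feasibility allows. A tight constraint stays tight during this process. The final vector therefore has $y_i+y_j=S_{ij}$, and every $p$ has a *partner* $q$, possibly $p$ itself, with $y_p+y_q=S_{pq}$.

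   Let $Y$ consist of these final vectors. Then (5) holds. To check (6), let $q_s$ be a partner of $i_s$ for $y^s$. Feasibility gives
   $$y^s_{i_s}-y^s_{i_{s+1}}\le S_{i_sq_s}-S_{q_si_{s+1}}\quad(s<m),\qquad y^m_{i_m}\le S_{i_mq_m}.$$
   Now (7) implies (6).

This proves the claim. Part (a) is the case $V=[N]$. Admissibility is a finite system of homogeneous linear inequalities in $G$, so $\mathcal C_L$ is a polyhedral cone.

For part (b), take $V=\{0\}\cup[N]$ and use (1). In the converse direction, let $b_L$ be the positive part of row $0$ of $\hat O$, and set the other biases to zero. Since $O\ge0$, taking the positive part does not change $O\oplus b$.

The width bounds follow from Theorem 1 and $|Y|\le\binom{|V|+1}{2}$. ∎

### A.3. Proof of Theorem 4

Filling the diagonal of $D$ amounts to choosing $h$. For every such choice and all distinct $i,j,k$,

$$D_{ij}+D_{ik}-D_{jk}=2h_i-S_{ij}-S_{ik}+S_{jk}.\tag{8}$$

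*First implication.* Choose $h$ attaining $\delta=\delta(D)$. Lower each $h_j$ in turn until $S_{jk}=0$ for some $k\ne j$. This preserves $0\le S\le\delta$ and all zeros already created.

Fix $i$, and let $r=\max_jS_{ij}$. Suppose first that $r=S_{ij}>0$, and choose $k\ne j$ with $S_{jk}=0$. Then $k\ne i$, and (8) gives

$$2h_i\ge\sigma+r\ge2L\delta+2r.$$

If instead $r=0$, any triangle at $i$ gives $2h_i\ge\sigma-\delta\ge2L\delta$. In both cases $h_i\ge r+L\delta$, which bounds the right side of (4) for every walk from $i$. Hence $D\in\mathcal C_L$.

*Second implication.* Take an admissible choice of $h$, and let $t=S_{pq}=\max S$. Then $t\ge\delta(D)$. Apply (4) to the first $2L+1$ steps of the two walks

$$i,j,p,q,q,p,p,q,\dots\qquad\text{and}\qquad i,j,j,p,p,q,q,p,\dots$$

This gives

$$h_i\ge S_{ij}-S_{jp}+Lt,\qquad h_i\ge S_{ij}+S_{jp}+(L-1)t.$$

Averaging yields $h_i\ge S_{ij}+(L-\tfrac12)t$. The same bound holds with $k$ in place of $j$. By (8), $\sigma(D)\ge(2L-1)t$.

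In the next two examples, we specify $h$ and $S$, and set $D_{ij}=h_i+h_j-S_{ij}$ for $i\ne j$. For a fixed $D$, the quantity $S_{12}+S_{34}-S_{13}-S_{24}$ does not depend on the choice of $h$. It is therefore at most $2\delta(D)$.

*Sharpness of $2L+1$.* On six points, let $S_{12}=S_{34}=S_{56}=1$, with $S=0$ on all other pairs. Let $h_1=L+1-\varepsilon$ with $0<\varepsilon<1$, and let $h_i=L+1$ otherwise. Then $D$ is a metric with $\delta=1$ and $\sigma=2L+1-2\varepsilon$.

If $D\in\mathcal C_L$, then $D$ agrees off the diagonal with a product of $2L+2$ non-negative matrices. Apply (2) with the pairs $(i_s,j_s)$ equal to $(1,2)$, then $L$ copies of $(3,4),(5,6)$, then $(2,1)$. Only off-diagonal entries occur. The left side minus the right side is $2h_1-(2L+2)<0$, a contradiction.

*Sharpness of $2L-1$.* Use seven points $o,a,a',1,2,3,4$. Let $S_{12}=S_{34}=2$. Let $S=1$ between each of $a,a'$ and each of $o,1,2,3,4$, and let $S=0$ on all other pairs. Take $h_o=2L$, and $h_v=2L+2$ for $v\ne o$. Then $\delta=2$.

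Every alternating sum in (4) is at most $2(L+1)$, so only walks from $o$ need checking. The first three terms of such a walk sum to at most $2$. Indeed, the first term is $0$ unless $v_1\in\{a,a'\}$. In that case the sum is at most $1-1+2$ if $v_2\in\{1,2,3,4\}$, and at most $1+1$ otherwise. The remaining terms sum to at most $2(L-1)$.

Thus $D\in\mathcal C_L$. By (8), $D_{oa}+D_{oa'}-D_{aa'}=4L-2=(2L-1)\delta$. ∎

### A.4. Proof of Theorem 5

(a) The matrix $O\odot O^T$ is a product of $2L+2$ non-negative matrices. Apply Theorem 2(a), and average $R$ with its transpose. This gives the star with $u=(x+y)/2$.

If the off-diagonal entries lie in $[z,\rho_Lz]$, take $h_i=\rho_Lz/2$. Then $0\le S\le z/(2L+1)$. Each sum in (4) is at most $(L+1)z/(2L+1)=h_i$, so the matrix lies in $\mathcal C_L$.

For optimality, let $D_{12}=D_{34}=2L+2$, and let all other distances be $2L+1$. This metric lies in $\mathcal C_L$. Every star has $Z_{12}+Z_{34}=Z_{13}+Z_{24}$. Hence $Z\le D\le\rho Z$ forces $\rho\ge\rho_L$.

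(b) Suppose that this same $D$ lies in $\mathcal B_{L+1}$. Every point has some distance equal to $2L+1$, so (1) gives $G_{i0},G_{00}\le2L+1$. Therefore $G_{12}=G_{34}=2L+2$, while $G_{13},G_{24}\le2L+1$. The four-point argument above shows that no star approximates these entries within a factor below $\rho_L$. This contradicts part (a) for $(O\odot O^T)^{\mathrm{off}}\in\mathcal C_{L+1}$.

(c) Apply Theorem 2(a) to $O$, which has $L+1$ factors. We obtain $R_{ic}=x_i+w_c$ with $x,w\ge0$ and $R\le O\le(1+1/L)R$. Let $A'=R\oplus b$ and $Z=(A'\odot A'^T)^{\mathrm{off}}$. Since $b\ge0$, we have $Z\le D\le(1+1/L)Z$.

Put $\omega=\max_cw_c$, $B=\max_cb_c$ and $\tau=\max_c(w_c+b_c)$. Then $B\le\tau\le\omega+B$, and for $i\ne j$,

$$Z_{ij}=\max\big(x_i+x_j+2\omega,\ \max(x_i,x_j)+\tau,\ 2B\big)=\max(u_i+u_j,2B),\tag{9}$$

where $u_i=\max(x_i+\omega,\tau-\omega)$. Also $2u_i\ge\tau\ge B$. So $Z$ is a floored star with $\gamma=2B$.

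(d) Stars and floored stars form closed sets, because their parameters are bounded by their entries. Parts (a) and (c) therefore give one inclusion in each statement.

Conversely, take a floored star and any $L\ge1$. Let $W_0$ be the single column $(u_i-\gamma/4)_i$. Let $W_s=(0)$ and $b_s=0$ for $1\le s<L$. Finally, let $W_L=(\gamma/4,\,0)$ and $b_L=(0,\,\gamma/2)$. By (9), this network outputs the given floored star. The case $\gamma=0$ gives every star with zero biases. ∎

### A.5. Proof of Theorem 6

Write $A=A_L=(A_{L-1}\odot W_L)\oplus b_L$, and let $u_p$ be the largest entry in row $p$ of $A_{L-1}$. Non-negativity gives two facts:

- $A_{pc}\ge u_p$ for all $p,c$.
- If column $c$ of $A$ contains a zero, then column $c$ of $W_L$ and entry $c$ of $b_L$ vanish. Hence $A_{pc}=u_p$ for all $p$.

Suppose $D_{jk}=D_{ij}+D_{ik}$ for distinct $i,j,k$. Choose $c$ with $D_{jk}=A_{jc}+A_{kc}$. The bounds $D_{ij}\ge A_{ic}+A_{jc}$ and $D_{ik}\ge A_{ic}+A_{kc}$ force $A_{ic}=0$ and $D_{ij}=A_{jc}$. By the second fact, $D_{ij}=u_j$.

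For any column $c'$, we now have

$$u_j=D_{ij}\ge A_{ic'}+A_{jc'}\ge A_{ic'}+u_j.$$

So every column of $A$ has a zero in row $i$, and therefore equals $u$. Thus $D$ is a star.

For $N\ge3$, the triangle inequalities on distinct triples imply non-negativity. If $\sigma(M)>0$, a small step from $M$ towards $T$ would give a closer metric. Hence $\sigma(M)=0$, and the first part applies to $M$.

Finally, let $X\in\mathcal C_L$ and $\varepsilon=\max_{i,j}|X_{ij}-M_{ij}|$. Then $\sigma(X)\le3\varepsilon$ and $\delta(X)\ge\delta(M)-2\varepsilon$. Theorem 4 gives $3\varepsilon\ge(2L-1)(\delta(M)-2\varepsilon)$, which rearranges to the stated bound. ∎

### A.6. Proof of Theorem 7

Let $H_i^s$ be the largest alternating sum of $S$ over walks from $i$ with $2s+1$ steps. Then

$$H_i^0=\max_jS_{ij},\qquad H_i^s=\max_{j,k}\big(S_{ij}-S_{jk}+H_k^{s-1}\big),$$

and condition (4) says that $H^L\le h$.

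Any solution of the stated system has $p^0\ge H^0$ and

$$p_i^s\ge S_{ij}-q_j^s\ge S_{ij}-S_{jk}+p_k^{s-1}.$$

By induction $p^s\ge H^s$, so $H^L\le h$. Conversely, if $S\ge0$ and $H^L\le h$, a solution is given by $p^s=H^s$, $q^0=0$, and $q_j^s=\min_k(S_{jk}-H_k^{s-1})$ for $s\ge1$. Theorem 3(a) now gives the equivalence.

The system has $O((L+1)N^2)$ linear constraints. A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time (Kozlov et al., 1979). The constructions in Theorems 3 and 1 then recover the network weights in polynomial time. ∎

### A.7. Proof of Theorem 8

For $z\ge0$ and $\rho\in[1,2]$, let $f(z,\rho,t)$ be the squared distance from $t$ to the interval $[z,\rho z]$. Let $F(z,\rho)=\int_0^1f(z,\rho,t)\,dt$. For $z\le1/\rho$,

$$F(z,\rho)=\tfrac13\big(z^3+(1-\rho z)^3\big),$$

and $F$ is non-decreasing in $z$ beyond $1/\rho$. Differentiating shows that its minimizer and minimum are

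$$z_\rho=\frac{\sqrt\rho}{1+\rho^{3/2}},\qquad F(z_\rho,\rho)=\frac1{3(1+\rho^{3/2})^2}.$$

*A uniform estimate.* For $u,g\in[0,1]^N$, put $z_{ij}=\max(u_i+u_j,g_i,g_j)$. Let $n=\binom N2$ and $\eta=\sqrt{\log N/N}$. On $[0,2]\times[1,2]\times[0,1]$, the function $f$ is Lipschitz and takes values in $[0,4]$.

A grid of mesh $1/N$ for $(u,g,\rho)$ has $(N+1)^{2N+1}$ points. At each grid point, Hoeffding's inequality shows that the average of $f(z_{ij},\rho,T_{ij})$ over $i<j$ differs from its mean by more than $K\eta$ with probability at most $2e^{-nK^2\eta^2/8}$. Take $K$ to be a large constant. A union bound and the Lipschitz property then give, with probability tending to one,

$$\frac1n\sum_{i<j}f(z_{ij},\rho,T_{ij})=\frac1n\sum_{i<j}F(z_{ij},\rho)+O(\eta)\qquad\text{for all }u,g,\rho.\tag{10}$$

Likewise, $\frac1n\sum_{i<j}T_{ij}^2=\frac13+O(\eta)$ with probability tending to one. Assume both events, and let $\rho=\rho_L$.

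*Upper bound.* Move each off-diagonal entry of $T$ to the nearest point of $[z_\rho,\rho z_\rho]$. The result lies in $\mathcal C_L$ by Theorem 5(a). By (10) with $u=0$ and $g_i=z_\rho$, its mean squared error is $F(z_\rho,\rho)+O(\eta)$.

*Lower bound.* Let $X\in\mathcal B_L$. In (1), put $g_i=\max(G_{i0},G_{00})\ge0$. Let $u\ge0$ be the star weights that Theorem 5(a) gives for $(O\odot O^T)^{\mathrm{off}}$. Define $z_{ij}$ from $u,g$ as before. Then $z_{ij}\le X_{ij}\le\rho z_{ij}$, so

$$(X_{ij}-T_{ij})^2\ge f(z_{ij},\rho,T_{ij}).$$

Truncate the coordinates of $u$ and $g$ at $1$. Any $z_{ij}$ that changes decreases but stays at least $1$, so $f$ does not increase. Now (10) shows that the mean squared error of $X$ is at least $F(z_\rho,\rho)-O(\eta)$.

Dividing both bounds by $\frac13+O(\eta)$ completes the proof. ∎
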